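# On the Exact Statistical Price of Information Loss in Value Function Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheikhi and Russo (2024) observed that a class of value functions may fail to encode known structure of the dynamics. In their diagonal example this costs LSTD a factor $\Theta(d)$ in mean-squared error. We determine the largest possible cost, over all transition structures and for the best model-free algorithm. For on-policy evaluation with a linear value class and unknown rewards observed in Gaussian noise, it is asymptotically $\kappa/(1-\gamma^2)$, where $\gamma$ is the discount factor and $\kappa$ is the ratio of temporal-difference noise to reward noise. The constant is exact: LSTD never pays more, even against a learner that knows the transition kernel, and there are linear systems on which every model-free algorithm pays arbitrarily close to this much. The factor $\Theta(d)$ is an instance of $\kappa$. The horizon factor is a separate effect, which occurs with a one-dimensional, correctly specified value class and with trajectory data. We also show that the $\Theta(d)$ gap disappears once a vanishing rank-one coupling between components is allowed.

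## 1 Introduction

A policy can be evaluated by fitting a model of its dynamics or by fitting its value function directly. A model-based method can use any available knowledge of the dynamics. A model-free method receives that knowledge only through the set of value functions it permits. Cheikhi and Russo (2024) formalize the second approach as follows.

**Definition 1.1.** A *model-free algorithm* takes a class $\mathbb V$ of value functions and a dataset of transitions, and returns an element of $\mathbb V$.

Different model classes can induce the same $\mathbb V$, a phenomenon they call information loss. They link it to the inefficiency of least-squares temporal difference learning (LSTD) in several case studies.

**What the case studies leave open.** For diagonal linear dynamics in dimension $d$, Cheikhi and Russo prove that LSTD is worse than a model-based estimator by a factor $\Theta(d)$. For decoupled Markov reward processes, they show that the value class is shared with an exponentially larger model class, and they observe a growing gap in experiments. They leave a formal statement about all model-free algorithms to future work. Their results also leave open how large the gap can become. A better-chosen structure might be worth $d^2$, or $2^d$.

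**The price of information loss.** We answer both questions with one formula. Its two ingredients are the noise ratio $\kappa$ and whether $\mathbb V$ is *closed*, meaning that the transition operator maps $\mathbb V$ into itself.

> *Knowledge of the dynamics is worth at most a factor $\kappa/(1-\gamma^2)$, and no model-free algorithm can guarantee a smaller factor.*

| Value class | Noise ratio at most $\kappa$ | Reward signal-to-noise ratio at most $s$ |
|---|---|---|
| Linear and closed | $\kappa$ | $\dfrac{1-\gamma^2+\gamma^2s}{1-\gamma^2}$ |
| Linear | $\dfrac{\kappa}{1-\gamma^2}$ | $\dfrac{1-\gamma^2+\gamma^2s}{(1-\gamma^2)^2}$ |

*Table 1: Exact worst-case ratio of model-free to model-based risk (Theorem 3.3). The last column assumes that the temporal-difference noise has the same variance at all states, as it does in linear systems with linear rewards.*

No dimension appears in the table. The diagonal example has a growing gap because it adds up $d$ components while holding the reward noise fixed. If every component brings its own reward noise, the gap is bounded in $d$, and the same is true for decoupled processes.

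The horizon does appear. The gap computed by Cheikhi and Russo is at most $d$ for every $\gamma$. In our examples, rewards with signal-to-noise ratio one give a gap approaching $(1-\gamma^2)^{-2}$, which is about $2500$ at $\gamma=0.99$.

Information loss can also cost nothing. Diagonal dynamics with a rank-one coupling have only $O(d)$ parameters, yet LSTD is locally asymptotically minimax for this class at the diagonal systems (Corollary 5.3).

## 2 Related work

Besides Cheikhi and Russo (2024), the closest comparison is by Tu and Recht (2019). They prove a dimension-dependent gap between LSTD and a plug-in estimator for linear quadratic problems with known costs. Both of these policy evaluation gaps concern one model-free algorithm and particular structures. Sun et al. (2019) prove an exponential separation for control with exploration, under a definition that restricts what a model-free learner observes. Our lower bound lets the algorithm see all the data.

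LSTD is an instrumental-variable estimator (Bradtke and Barto, 1996). Its instrument can be improved, following Chamberlain (1987), and Ueno et al. (2008, 2011) derive the optimal choice for policy evaluation. Their theory fixes the process as the sample grows. We bound the combined benefit of a better instrument and known dynamics, and we give systems on which a model-free learner can recover none of it. Duan et al. (2021) and Li et al. (2021) prove lower bounds that match the error of temporal-difference methods when the kernel is unknown. Those bounds do not determine what knowing the kernel is worth.

The constant $1/(1-\gamma^2)$ is familiar from the approximation error of temporal-difference learning (Tsitsiklis and Van Roy, 1997; Yu and Bertsekas, 2010), and Lemma 4.1 uses the same Pythagorean geometry. Mou et al. (2020) show that this approximation factor is unavoidable with independent transitions, and Amortila et al. (2023) study its off-policy version. In those works the factor multiplies a misspecification error, and in the on-policy case multi-step returns remove it when trajectories are available. Here the class is correctly specified, the factor multiplies the variance, and no use of the trajectory removes it.

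Our construction borrows two ideas from econometrics: the non-identifiability of Gaussian errors-in-variables models (Reiersøl, 1950), and asymptotics with many instruments (Bekker, 1994).

## 3 Problem formulation

Fix $\gamma\in(0,1)$. A Markov reward process (MRP) has a kernel $P$ with stationary distribution $\mu$. Its rewards are $R_t=r(S_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Its value function solves $V=r+\gamma PV$. The data are $n$ consecutive transitions $(S_t,R_t,S_{t+1})$ of the stationary process. Norms of functions are taken in $L^2(\mu)$.

A *problem* is an MRP together with a class $\mathbb V=\{\theta^\top\phi:\theta\in\mathbb R^d\}$ that contains $V$. The features $\phi$ are linearly independent in $L^2(\mu)$ and have finite fourth moments. Write

$$\psi=\phi-\gamma P\phi,\qquad \Sigma=\mathbb E[\phi\phi^\top],\qquad H=\mathbb E[\phi\psi^\top],\qquad \Psi=\mathbb E[\psi\psi^\top].$$

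LSTD returns $\hat\theta=\hat H^{-1}\frac1n\sum_t\phi(S_t)R_t$, where $\hat H=\frac1n\sum_t\phi(S_t)(\phi(S_t)-\gamma\phi(S_{t+1}))^\top$. It returns $0$ if $\hat H$ is singular.

Let $\delta_t=R_t+\gamma V(S_{t+1})-V(S_t)$, and let $\Pi$ be the orthogonal projection onto $\mathbb V$. The *noise ratio* and the *closure defect* are

$$\kappa=\sup_{h\in\mathbb V,\ \|h\|=1}\frac{\mathbb E[h(S_t)^2\delta_t^2]}{\sigma^2},\qquad \rho=\sup_{h\in\mathbb V,\ \|h\|=1}\|(I-\Pi)Ph\|.$$

They satisfy $0\le\rho\le1$ and

$$1\le\kappa\le1+\frac{\gamma^2}{\sigma^2}\sup_x\operatorname{Var}(V(S_{t+1})\mid S_t=x).\tag{1}$$

**The model-based benchmark.** Let $\mathbb M_P$ consist of the MRPs with kernel $P$, noise level $\sigma$, and mean reward $\theta^\top\psi$ for some $\theta\in\mathbb R^d$. Its class of value functions is exactly $\mathbb V$. It represents complete knowledge of the dynamics. The decoupled, diagonal, general linear and quadratic classes of Cheikhi and Russo all contain $\mathbb M_P$ for each of their kernels. We normalize the loss of an estimate $\hat V$ as

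$$\mathcal L_n=\frac{n\|\hat V-V\|^2}{\sigma^2\operatorname{tr}(\Sigma\Psi^{-1})}.$$

In these units the best risk on $\mathbb M_P$ is one. We truncate the loss at a level $T$ that tends to infinity after $n$, because LSTD inverts a random matrix. Lower bounds for the truncated loss also hold for the mean-squared error.

**Proposition 3.1.** *Let $\hat\Psi=\frac1n\sum_t\psi(S_t)\psi(S_t)^\top$, and suppose $\Psi^{-1/2}\hat\Psi\Psi^{-1/2}\to I$ in probability. Regressing rewards on $\psi$ gives asymptotic truncated risk $1$. Under the prior $\theta\sim\mathcal N(\theta_0,B^2\sigma^2\Psi^{-1}/n)$, every estimator has asymptotic truncated risk at least $B^2/(1+B^2)$.*

*Proof.* The law of the states does not depend on $\theta$, so condition on them. The regression error is $\mathcal N(0,\sigma^2\hat\Psi^{-1}/n)$. The posterior is Gaussian with covariance $\sigma^2(\hat\Psi+\Psi/B^2)^{-1}/n$, and its mean minimizes the truncated loss by Anderson's lemma.

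For these two estimators, $\mathcal L_n$ is a nonnegative Gaussian quadratic form whose conditional mean tends to $1$ and to $B^2/(1+B^2)$, respectively. Its second moment is at most three times its squared mean. The inequalities $x-x^2/T\le x\wedge T\le x$ finish the proof. ∎

No single model class is hard for every model-free algorithm, since Definition 1.1 allows an estimator tailored to that class to be hard-coded. We therefore ask one algorithm to serve several model classes with the same $\mathbb V$.

**Definition 3.2 (Price of information loss).** A *family* $\mathcal F=(\mathcal F_n)$ is a sequence of sets of problems, where the members of each $\mathcal F_n$ share a value class. The gap of a model-free algorithm $\mathcal A$ is

$$\operatorname{Gap}(\mathcal A,\mathcal F)=\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F_n}\mathbb E[\mathcal L_n\wedge T].$$

The family is *regular* if $\|\Sigma^{-1/2}(\hat H-H)\Sigma^{-1/2}\|_{\rm op}\to0$ in probability, uniformly over $\mathcal F_n$. The *price* of a collection of problems is $\sup_{\mathcal F}\inf_{\mathcal A}\operatorname{Gap}(\mathcal A,\mathcal F)$, with the supremum over regular families drawn from the collection.

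Any single ergodic problem forms a regular family. The definition also allows the state space and $d$ to grow with $n$. To state the main result, put

$$\Gamma(\rho)=1+\frac{\gamma^2(1-a_\rho^2)}{(1-\gamma a_\rho)^2},\qquad a_\rho=\max\Big\{\gamma,\sqrt{1-\rho^2}\Big\}.$$

Thus $\Gamma(0)=1$, and $\Gamma(\rho)=1/(1-\gamma^2)$ as soon as $\rho^2\ge1-\gamma^2$.

**Theorem 3.3.** *Let $\bar\rho\in[0,1]$, $\bar\kappa>1$ and $s>0$.*

*(a) The price of the problems with $\rho\le\bar\rho$ and $\kappa\le\bar\kappa$ is $\bar\kappa\,\Gamma(\bar\rho)$.*

*(b) The price of the problems with $\rho\le\bar\rho$, $\|r\|^2\le s\sigma^2$ and constant $\operatorname{Var}(\delta_t\mid S_t)$ is*

$$\Big(1+\frac{\gamma^2s}{1-\gamma^2}\Big)\Gamma(\bar\rho).$$

*LSTD achieves both upper bounds. Linear Gaussian systems with linear rewards give both lower bounds, with $d=1$ in (a).*

Section 4 proves the upper bounds and Section 5 the lower bounds.

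## 4 A ceiling on the inefficiency of LSTD

### 4.1 Projection retains part of every Bellman residual

Changing the value function by $h$ changes the mean reward by $(I-\gamma P)h$. A learner that knows $P$ can use this whole signal, while LSTD uses its projection onto $\mathbb V$.

**Lemma 4.1.** *For every $h\in\mathbb V$,*

$$\|\Pi(I-\gamma P)h\|\ge(1-\gamma)\|h\|,\qquad \|(I-\gamma P)h\|^2\le\Gamma(\rho)\,\|\Pi(I-\gamma P)h\|^2.$$

*The function $\Gamma$ is nondecreasing.*

*Proof.* Take $\|h\|=1$, and define $a\in[\sqrt{1-\rho^2},1]$ by $\|(I-\Pi)Ph\|^2=1-a^2$. Stationarity gives $\|Ph\|\le1$, so $\|\Pi Ph\|\le a$. Hence $\|\Pi(I-\gamma P)h\|\ge1-\gamma a\ge1-\gamma$. By Pythagoras,

$$\frac{\|(I-\gamma P)h\|^2}{\|\Pi(I-\gamma P)h\|^2}\le g(a):=1+\frac{\gamma^2(1-a^2)}{(1-\gamma a)^2}.$$

Since $g'(a)=2\gamma^2(\gamma-a)/(1-\gamma a)^3$, the maximum of $g$ on $[\sqrt{1-\rho^2},1]$ is $g(a_\rho)=\Gamma(\rho)$. This interval grows with $\rho$. ∎

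### 4.2 Statistical efficiency of LSTD

Define $\mathcal C_{\rm LSTD}=H^{-1}\mathbb E[\phi(S_t)\phi(S_t)^\top\delta_t^2]H^{-\top}$ and $\mathcal C_{\rm MB}=\sigma^2\Psi^{-1}$. For a fixed ergodic problem, these are the asymptotic covariances of LSTD and of the regression in Proposition 3.1.

**Theorem 4.2.** *Every problem satisfies $\mathcal C_{\rm LSTD}\preceq\kappa\,\Gamma(\rho)\,\mathcal C_{\rm MB}$. Every regular family satisfies*

$$\operatorname{Gap}({\rm LSTD},\mathcal F)\le\limsup_n\sup_{\mathcal F_n}\frac{\operatorname{tr}(\Sigma\,\mathcal C_{\rm LSTD})}{\operatorname{tr}(\Sigma\,\mathcal C_{\rm MB})}.\tag{2}$$

*Proof.* Change basis so that $\Sigma=I$. For $h=u^\top\phi$ we have $\|Hu\|=\|\Pi(I-\gamma P)h\|$ and $u^\top\Psi u=\|(I-\gamma P)h\|^2$. Lemma 4.1 gives $\|H^{-1}\|_{\rm op}\le1/(1-\gamma)$ and $\Psi\preceq\Gamma(\rho)H^\top H$. Therefore

$$\mathcal C_{\rm LSTD}\preceq\kappa\sigma^2(H^\top H)^{-1}\preceq\kappa\,\Gamma(\rho)\,\sigma^2\Psi^{-1}.$$

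Let $\xi=\frac1n\sum_t\phi(S_t)\delta_t$. Its summands are martingale differences, so $n\mathbb E\|H^{-1}\xi\|^2=\operatorname{tr}\mathcal C_{\rm LSTD}$. Fix $\zeta\in(0,1)$. On the event $E=\{\|\hat H-H\|_{\rm op}\le\zeta(1-\gamma)\}$,

$$\|\hat\theta-\theta\|=\big\|\big(I+H^{-1}(\hat H-H)\big)^{-1}H^{-1}\xi\big\|\le\frac{\|H^{-1}\xi\|}{1-\zeta}.$$

It follows that

$$\mathbb E[\mathcal L_n\wedge T]\le\frac{\operatorname{tr}\mathcal C_{\rm LSTD}}{(1-\zeta)^2\operatorname{tr}\mathcal C_{\rm MB}}+T\,\mathbb P(E^c).$$

Let $n\to\infty$ and then $\zeta\to0$. ∎

The same proof applies to independent stationary transitions. For a fixed problem, the matrix inequality covers every quadratic loss, including the error at a single state.

*Proof of the upper bounds in Theorem 3.3.* Part (a) is immediate from Theorem 4.2. For (b), stationarity and $\gamma PV=V-r$ give

$$\mathbb E\delta_t^2-\sigma^2=\gamma^2\|V\|^2-\|V-r\|^2\le\max_x\big\{\gamma^2x^2-(x-\|r\|)^2\big\}=\frac{\gamma^2\|r\|^2}{1-\gamma^2}.$$

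When the conditional variance is constant, $\kappa=\mathbb E\delta_t^2/\sigma^2\le1+\gamma^2s/(1-\gamma^2)$. ∎

### 4.3 Decoupled and diagonal structures

**Corollary 4.3.** *Consider $k$ independent finite Markov chains with mean reward $\sum_ir_i(s_i)$, where $|r_i|\le1$. For the class of separable value functions,*

$$\mathcal C_{\rm LSTD}\preceq\Big(1+\frac{\gamma^2k}{(1-\gamma)^2\sigma^2}\Big)\mathcal C_{\rm MB}.$$

*Proof.* A product kernel preserves separability, so $\rho=0$. Given $S_t$, the value $V(S_{t+1})$ is a sum of $k$ independent terms, each bounded by $1/(1-\gamma)$. Apply (1) and Theorem 4.2. ∎

Sharing a value class with an exponentially larger model class therefore costs at most a linear factor asymptotically. The experiments of Cheikhi and Russo keep $\sigma^2=1$ as components are added. If each component has its own unit reward noise, then $\sigma^2=k$ and the bound does not depend on $k$.

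Their diagonal example behaves in the same way. It has dynamics $\lambda I_d$, reward vector $\mathbf 1$, and equal noise variance in the reward and in each coordinate. Thus $\rho=0$ and $\kappa=1+\gamma^2d/(1-\gamma\lambda)^2$. For fixed $\gamma$ and $\lambda$, no further knowledge of the dynamics can increase the order of their $\Theta(d)$ gap. Multiplying the reward noise variance by $d$ makes the gap bounded.

## 5 Linear dynamical systems

### 5.1 Systems with many inputs

The state is $S_t=(X_t,U_t)\in\mathbb R^d\times\mathbb R^m$, and

$$X_{t+1}=AX_t+FU_t+\epsilon_t,\qquad R_t=\theta^\top\big((I-\gamma A)X_t-\gamma FU_t\big)+\eta_t.\tag{3}$$

The variables $U_t\sim\mathcal N(0,I_m)$, $\epsilon_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are all independent, and $A$ has spectral radius below one. The Bellman equation gives $V(x,u)=\theta^\top x$. All these systems therefore share the class $\mathbb V=\{(x,u)\mapsto\theta^\top x\}$.

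One can read $X_t$ as asset holdings and $U_t$ as market conditions. The policy buys the quantities $FU_t$ at the fair prices $\gamma\theta$. Purchases affect rewards and transitions but leave the value unchanged. A learner that knows the purchasing rule can read the prices from the rewards.

Set $K=FF^\top$ and $\tau=\sigma^2+\gamma^2\theta^\top Q\theta$. The covariance of $X_t$ solves $\Sigma=A\Sigma A^\top+K+Q$. Write $\Phi=(I-\gamma A)\Sigma(I-\gamma A)^\top$. The variables $X_t$, $U_t$ and $\delta_t=\eta_t+\gamma\theta^\top\epsilon_t$ are independent, and $H=\Sigma(I-\gamma A)^\top$. Hence

$$\kappa=\frac{\tau}{\sigma^2},\qquad \rho^2=\max_{u\ne0}\frac{u^\top Ku}{u^\top\Sigma u},\qquad \Psi=\Phi+\gamma^2K,\qquad \mathcal C_{\rm LSTD}=\tau\Phi^{-1}.\tag{4}$$

Also $\|r\|^2=\theta^\top\Psi\theta$.

### 5.2 No model-free algorithm improves on LSTD

Fix a base point $(A_0,K_0,Q_0,\theta_0,\sigma_0^2)$ with $A_0$ stable, $Q_0\succ0$, $\theta_0\ne0$ and $\sigma_0>0$. A subscript $0$ denotes a quantity evaluated there. Let $\mathcal F_n$ consist of the systems (3) whose parameters $(A,K,Q,\theta,\sigma^2)$ are within $n^{-1/4}$ of the base point, in one of two cases.

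- **Many inputs.** Here $K_0\succ0$, and $m=m_n$ satisfies $m_n/n\to\infty$.
- **No inputs.** Here $K_0=0$ and $m=0$. We keep only the systems with $Q=Q_0$, $\sigma=\sigma_0$ and $\operatorname{rank}(A-A_0)\le1$.

The process $(X_t,FU_t)$ is a Gaussian autoregression of fixed dimension whose parameters converge to a stable limit. Its empirical second moments at lags zero and one have variance $O(1/n)$, uniformly over $\mathcal F_n$. So the family is regular. By Proposition 3.1, each member belongs to a class $\mathbb M_P$ on which a model-based estimator has asymptotic risk one.

**Theorem 5.1.** *In both cases, every model-free algorithm $\mathcal A$, possibly randomized, satisfies*

$$\operatorname{Gap}(\mathcal A,\mathcal F)\ \ge\ \operatorname{Gap}({\rm LSTD},\mathcal F)\ =\ G:=\kappa_0\,\frac{\operatorname{tr}(\Sigma_0\Phi_0^{-1})}{\operatorname{tr}\big(\Sigma_0(\Phi_0+\gamma^2K_0)^{-1}\big)}.$$

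The proof is in Appendix A. To see the idea, take $d=1$. With many inputs, the learner cannot tell $FU_t$ from noise. After regressing $X_{t+1}$ and $R_t$ on $X_t$, it is left with Gaussian residuals whose second moments are

$$K+Q,\qquad -\gamma\theta K,\qquad \sigma^2+\gamma^2\theta^2K.$$

Small changes in $K$, $Q$ and $\sigma^2$ keep these three numbers fixed as $\theta$ moves. Only the regression coefficients remain informative, and LSTD already uses them efficiently.

### 5.3 Reaching the ceiling

*Proof of the lower bounds in Theorem 3.3.* First suppose $\bar\rho>0$. Put $a=a_{\bar\rho}<1$ and let $\zeta>0$ be small. The base points below satisfy the required inequalities strictly, so all members of $\mathcal F_n$ satisfy them for large $n$.

For (a), take $d=1$ and

$$A_0=a,\qquad K_0=(1-\zeta)(1-a^2),\qquad Q_0=\zeta(1-a^2).$$

Then $\Sigma_0=1$ and $\rho_0^2=K_0<\bar\rho^2$. Choose $\theta_0$ to give any desired $\kappa_0\in(1,\bar\kappa)$. Theorem 5.1 yields

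$$G=\kappa_0\Big(1+\frac{\gamma^2(1-\zeta)(1-a^2)}{(1-\gamma a)^2}\Big).$$

This tends to $\bar\kappa\,\Gamma(\bar\rho)$ as $\zeta\to0$ and $\kappa_0\to\bar\kappa$.

For (b), one coordinate generates temporal-difference noise and the others are hard to estimate. Take

$$A_0=\operatorname{diag}(\gamma,a,\dots,a),\qquad K_0=(I-A_0^2)\operatorname{diag}(\zeta,1-\zeta,\dots,1-\zeta),\qquad Q_0=I-A_0^2-K_0.$$

Then $\Sigma_0=I$, and $\rho_0<\bar\rho$ for small $\zeta$. Let $\theta_0=te_1$, with $t$ chosen so that $\|r\|^2=s_0\sigma_0^2$ for some $s_0\in(0,s)$. As $\zeta\to0$, we have $t^2\to s_0\sigma_0^2/(1-\gamma^2)^2$, and (4) gives

$$G\to\Big(1+\frac{\gamma^2s_0}{1-\gamma^2}\Big)\,\frac{(1-\gamma^2)^{-2}+(d-1)(1-\gamma a)^{-2}}{(1-\gamma^2)^{-2}+(d-1)(1-\gamma a)^{-2}/\Gamma(\bar\rho)}.$$

Now let $d\to\infty$ and $s_0\to s$.

If $\bar\rho=0$, use the case with no inputs, with $d=1$, $A_0=\gamma$ and $Q_0=1-\gamma^2$. Every member has $\rho=0$, and

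$$G=\kappa_0=1+\frac{\gamma^2\|r\|^2}{(1-\gamma^2)\sigma_0^2}.$$

Varying $\theta_0$ proves both parts. ∎

The horizon factor in this example requires many inputs.

**Proposition 5.2.** *If $m_n/n\to\infty$ is replaced by $1\le m_n=o(n)$, some model-free algorithm has gap at most $\kappa_0$.*

*Proof.* Use the first $n'=\lceil\sqrt{nm}\rceil$ transitions to form the least-squares coefficient $\hat A$ of $X_{t+1}$ on $X_t$, and $\hat F=\frac1{n'}\sum_tX_{t+1}U_t^\top$. The matrices $X_{t+1}U_t^\top-F$ are martingale differences with mean squared Frobenius norm $O(m)$. So $\|\hat F-F\|_F\to0$ in probability, and $\hat A$ is consistent as well.

Put $\hat\psi(x,u)=(I-\gamma\hat A)x-\gamma\hat Fu$, and solve

$$\sum_{t>n'}\hat\psi(S_t)\big(R_t-(X_t-\gamma X_{t+1})^\top\hat\theta\big)=0.$$

The matrix $\frac1n\sum_{t>n'}\hat\psi(S_t)(X_t-\gamma X_{t+1})^\top$ tends to $\Psi_0$ in probability. Conditioning on the first $n'$ transitions shows that $n^{-1/2}\sum_{t>n'}(\hat\psi-\psi)(S_t)\delta_t\to0$ in probability. Thus $\sqrt n(\hat\theta-\theta)$ is $o_P(1)$ plus a centered vector whose covariance tends to $\tau_0\Psi_0^{-1}$. These limits are uniform over $\mathcal F_n$, so the gap is at most $\tau_0/\sigma_0^2$. ∎

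### 5.4 Weakly coupled dynamics

Cheikhi and Russo motivate decoupled processes by weakly coupled applications, and expect the inefficiency of LSTD to persist there. The case with no inputs shows that it need not.

Let $\mathbb M_W$ be their class of linear systems with linear rewards, with the dynamics restricted to a diagonal matrix plus a matrix of rank at most one. These dynamics have at most $3d$ parameters. The value class is the same as for general dynamics with $d^2$ parameters, so information is lost.

**Corollary 5.3.** *Take any stable diagonal system with nonzero reward vector. Over its $n^{-1/4}$-neighborhoods in $\mathbb M_W$, no estimator has a smaller gap than LSTD, even one designed for $\mathbb M_W$.*

*Proof.* The neighborhoods contain the family with no inputs. Any estimator designed for $\mathbb M_W$ is one function of the data, so Theorem 5.1 bounds its gap below by $\kappa_0$. By (2) and (4), LSTD has gap at most $\kappa_0$ over the entire neighborhoods. ∎

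For the instance behind their $\Theta(d)$ bound, the proof uses only couplings $\mathbf 1h^\top$ with $\|h\|=O(n^{-1/2})$; see (5). The possibility that all components respond to one faint common signal is enough to remove the model-based advantage. This is a local minimax statement, and it makes no claim about strongly coupled systems.

## 6 Conclusion

In the setting studied here, the worst-case cost of information loss is the product of two factors. The first is the noise that sampled next states add to the reward noise, and it accounts for the known gap under diagonal dynamics. The second, at most $1/(1-\gamma^2)$, measures the reward signal that lies outside the value class. LSTD has the best possible worst-case guarantee for their product.

The results are asymptotic. They assume on-policy data, a linear value class, and rewards that remain unknown once the dynamics are given. The ceiling does not cover prior knowledge of the rewards. The lower bound with many inputs also uses that noise covariances are not supplied to the algorithm, as in Definition 1.1.

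## References

- P. Amortila, N. Jiang and C. Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.
- P. Bekker (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*.
- S. Bradtke and A. Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*.
- G. Chamberlain (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*.
- D. Cheikhi and D. Russo (2024). On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136.
- Y. Duan, M. Wang and M. Wainwright (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
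- T. Li, G. Lan and A. Pananjady (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
- W. Mou, A. Pananjady and M. Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
- O. Reiersøl (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford (2019). Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*.
- J. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- S. Tu and B. Recht (2019). The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT*.
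- T. Ueno, M. Kawanabe, T. Mori, S. Maeda and S. Ishii (2008). A semiparametric statistical approach to model-free policy evaluation. *ICML*.
- T. Ueno, S. Maeda, M. Kawanabe and S. Ishii (2011). Generalized TD learning. *JMLR*.
- H. Van Trees (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.
- H. Yu and D. Bertsekas (2010). Error bounds for approximations from projected linear equations. *Mathematics of Operations Research*.

## A Proof of Theorem 5.1

By (2) and (4), $\operatorname{Gap}({\rm LSTD},\mathcal F)\le G$. It remains to show that every algorithm has gap at least $G$. We put a prior on the systems and bound the Fisher information about $\theta$ after integrating out $F$.

### A.1 Notation and preliminaries

We use the van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). Suppose the data have positive densities that are smooth in $\theta$, with centered scores and locally bounded Fisher information $\mathcal I(\theta)$. Let the prior have a smooth, compactly supported density with finite Fisher information $\mathcal J$. Then every estimator satisfies

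$$\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]\succeq(\mathbb E\,\mathcal I(\theta)+\mathcal J)^{-1}.$$

Put $y=K_0\theta_0$. For $\theta$ near $\theta_0$, define

$$A_\theta=A_0+\frac{\gamma}{\tau_0}Q_0\theta_0(\theta-\theta_0)^\top(I-\gamma A_0),\tag{5}$$

$$K_\theta=K_0-\frac{K_0\theta\theta^\top K_0}{\theta^\top K_0\theta}+\frac{yy^\top}{y^\top\theta},\qquad Q_\theta=Q_0+K_0-K_\theta,\qquad \sigma_\theta^2=\sigma_0^2-\gamma^2y^\top(\theta-\theta_0).$$

The formula for $K_\theta$ is the BFGS update, chosen so that $K_\theta\theta=y$. With no inputs, set $K_\theta=0$ instead, and omit every term below that involves $F$, $U$ or $W$.

These maps are smooth and equal the base point at $\theta_0$. On a small neighborhood of $\theta_0$, we have $K_\theta\succeq0$, the matrix $\Omega_\theta=\operatorname{diag}(Q_\theta,\sigma_\theta^2)$ is uniformly positive definite, and $\sum_k\|A_\theta^k\|_{\rm op}$ is bounded. All $O(\cdot)$ terms are uniform on this neighborhood.

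Given $\theta$, draw the columns of $F$ independently from $\mathcal N(0,K_\theta/m)$, and run (3) with parameters $(A_\theta,F,Q_\theta,\theta,\sigma_\theta^2)$. In the *auxiliary experiment*, the run starts from an independent $X_1\sim\mathcal N(0,\Sigma_0)$. We return to the stationary start in Section A.3.

Write $O_t=(X_{t+1},R_t)=M_\theta X_t+Z_t$, where

$$M_\theta=\begin{pmatrix}A_\theta\\ \theta^\top(I-\gamma A_\theta)\end{pmatrix},\qquad Z_t=J_\theta FU_t+\begin{pmatrix}\epsilon_t\\ \eta_t\end{pmatrix},\qquad J_\theta=\begin{pmatrix}I\\ -\gamma\theta^\top\end{pmatrix}.$$

Let $N_\theta=J_\theta K_\theta J_\theta^\top$. By construction,

$$\Lambda:=N_\theta+\Omega_\theta=\begin{pmatrix}K_0+Q_0&-\gamma y\\ -\gamma y^\top&\sigma_0^2+\gamma^2y^\top\theta_0\end{pmatrix}$$

does not depend on $\theta$.

Let $W$ be the $n\times n$ matrix with entries $U_s^\top U_t/m$. Given $X_1$ and the inputs, and with $F$ integrated out, the stacked vector $Z=(Z_1,\dots,Z_n)$ is centered Gaussian with covariance

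$$C=W\otimes N_\theta+I\otimes\Omega_\theta=\bar C+(W-I)\otimes N_\theta,\qquad \bar C=I\otimes\Lambda.$$

Since $W\succeq0$, we have $\|C^{-1}\|_{\rm op}=O(1)$. The diagonal entries of $W$ have variance $2/m$ and the others have variance $1/m$. Hence

$$\mathbb E\|W-I\|_F^2=\frac{n(n+1)}m=o(n).\tag{6}$$

### A.2 Fisher information

**Lemma A.1.** *Fix $B>0$. Uniformly over $\|\theta-\theta_0\|\le B/\sqrt n$, the auxiliary experiment has Fisher information*

$$\mathcal I_n(\theta)\preceq n\big(\Phi_0/\tau_0+o(1)I\big).$$

*Proof.* The law of $X_1$ and the inputs does not depend on $\theta$. Given them, the map from $O$ to $Z$ is triangular with unit diagonal. The conditional likelihood is therefore the $\mathcal N(0,C)$ density evaluated at $(O_t-M_\theta X_t)_t$.

Fix a unit vector $u$, and let a dot denote differentiation in $\theta$ in direction $u$. With $Y=(\dot MX_t)_t$, the score is

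$$Y^\top C^{-1}Z+\tfrac12\big(Z^\top C^{-1}\dot CC^{-1}Z-\operatorname{tr}(C^{-1}\dot C)\big).\tag{7}$$

Here $\dot C=(W-I)\otimes\dot N$. The second term of (7) is centered and has second moment $\frac12\mathbb E\|C^{-1/2}\dot CC^{-1/2}\|_F^2$, which is $o(n)$ by (6).

For the first term, unroll the dynamics:

$$X_t=A_\theta^{t-1}X_1+\sum_{s<t}A_\theta^{t-1-s}\,[\,I\ \ 0\,]\,Z_s.$$

Thus $Y=b+LZ$, where $b$ depends only on $X_1$ and $\mathbb E\|b\|^2=O(1)$. The matrix $L$ is deterministic and strictly block lower triangular, with $\|L\|_{\rm op}=O(1)$. The term $b^\top C^{-1}Z$ is centered and has second moment $O(1)$.

The remaining term is $Z^\top L^\top C^{-1}Z$. Conditionally on the inputs, it has the form $z^\top Dz$, with $z$ standard Gaussian and $D=C^{1/2}L^\top C^{-1/2}$. Since $D$ is nilpotent, $\operatorname{tr}D=\operatorname{tr}D^2=0$. So this term is centered, and its conditional second moment is

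$$(\operatorname{tr}D)^2+\operatorname{tr}D^2+\operatorname{tr}(DD^\top)=\operatorname{tr}(L^\top C^{-1}LC).$$

The difference between this trace and $\operatorname{tr}(L^\top\bar C^{-1}L\bar C)$ equals

$$\operatorname{tr}\big(L^\top C^{-1}L(C-\bar C)\big)+\operatorname{tr}\big(L^\top C^{-1}(\bar C-C)\bar C^{-1}L\bar C\big).$$

Every factor other than $C-\bar C$ has bounded operator norm. The difference is therefore $O(\sqrt n\,\|W-I\|_F)$, and its expectation is $o(n)$ by (6).

Let $\Sigma_\theta=\sum_{k\ge0}A_\theta^k(K_0+Q_0)(A_\theta^k)^\top$. If $Z$ had covariance $\bar C$, its blocks would be independent, and the sum in the formula for $X_t$ would have covariance at most $\Sigma_\theta$. Hence

$$\operatorname{tr}(L^\top\bar C^{-1}L\bar C)\le n\operatorname{tr}(\dot M^\top\Lambda^{-1}\dot M\,\Sigma_\theta).$$

Minkowski's inequality applied to (7) now gives

$$u^\top\mathcal I_n(\theta)u\le n\operatorname{tr}(\dot M^\top\Lambda^{-1}\dot M\,\Sigma_\theta)+o(n).$$

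The trace is continuous in $(\theta,u)$, so it suffices to evaluate it at $\theta_0$. Put $v=(I-\gamma A_0)^\top u$ and $\ell=(\gamma\theta_0,1)$. Since $J_{\theta_0}^\top\ell=0$, we have $\Lambda\ell=(\gamma Q_0\theta_0,\sigma_0^2)$ and $\ell^\top\Lambda\ell=\tau_0$. By (5),

$$\dot M=\begin{pmatrix}\gamma Q_0\theta_0v^\top/\tau_0\\ v^\top-\gamma^2\theta_0^\top Q_0\theta_0\,v^\top/\tau_0\end{pmatrix}=\frac{\Lambda\ell\,v^\top}{\tau_0}.$$

The trace equals $v^\top\Sigma_0v/\tau_0=u^\top\Phi_0u/\tau_0$. ∎

### A.3 From information to risk

Write $\|x\|_0^2=x^\top\Sigma_0x$. Fix a smooth density supported in $\{\|x\|_0\le1\}$ with finite Fisher information $\mathcal J$. Draw $\omega$ from it and set $\theta=\theta_0+B\omega/\sqrt n$.

Let $\hat\theta$ be the output of any algorithm. Its random seed can be included in the data without changing the Fisher information. Project $\hat\theta$, in the norm $\|\cdot\|_0$, onto the ball of radius $B/\sqrt n$ around $\theta_0$. The projection $\tilde\theta$ satisfies

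$$n\|\tilde\theta-\theta\|_0^2\le n\|\hat\theta-\theta\|_0^2\wedge4B^2.$$

The van Trees inequality for $\tilde\theta$ and Lemma A.1 give, in the auxiliary experiment,

$$\liminf_n\mathbb E\big[n\|\hat\theta-\theta\|_0^2\wedge4B^2\big]\ge\operatorname{tr}\Big(\Sigma_0\big(\Phi_0/\tau_0+\mathcal J/B^2\big)^{-1}\Big).\tag{8}$$

Under the prior, $\theta-\theta_0=O(n^{-1/2})$ and $FF^\top-K_\theta=O_P(m^{-1/2})$. So the sampled system belongs to $\mathcal F_n$ with probability tending to one, and its stationary covariance tends to $\Sigma_0$ in probability.

Given the system, the stationary and auxiliary experiments differ only in the law of the $d$-dimensional Gaussian vector $X_1$. Their total variation distance therefore tends to zero. The loss in (8) is bounded, so (8) also holds for stationary data, conditionally on the system belonging to $\mathcal F_n$. It then holds for the supremum over $\mathcal F_n$.

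Uniformly over $\mathcal F_n$,

$$\mathcal L_n=(1+o(1))\,\frac{n\|\hat\theta-\theta\|_0^2}{\sigma_0^2\operatorname{tr}(\Sigma_0\Psi_0^{-1})}.$$

Letting $T\to\infty$ and then $B\to\infty$ yields

$$\operatorname{Gap}(\mathcal A,\mathcal F)\ge\frac{\tau_0\operatorname{tr}(\Sigma_0\Phi_0^{-1})}{\sigma_0^2\operatorname{tr}(\Sigma_0\Psi_0^{-1})}=G.\qquad\blacksquare$$
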